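\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cI}{\mathcal I}
\newcommand{\cT}{\mathcal T}
\newcommand{\cO}{\mathcal O}
\newcommand{\CI}{\mathbf{CI}_{\mathrm{det}}(\alpha)}

\title{Must We Pay for Unknown Data Dependence?\\
Oracle Inference for Regression Discontinuity in Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the running variable of a regression discontinuity design is time, the disturbances are serially dependent in an unknown way. The usual intervals restrict the dependence so that a long-run variance can be estimated, and a recent alternative lengthens the interval by a diverging factor. We show that under stationarity neither is needed. We construct a randomized interval that is centered at the jump minimizing the determinant of a lagged second-moment matrix and is calibrated at placebo dates. Over a Sobolev class of trends, it is asymptotically valid uniformly over strictly stationary disturbances obeying a logarithmic moment bound. Mixing, ergodicity and summable covariances are not assumed. Uniformly over Gaussian disturbances with an arbitrary spectral measure of at most polynomial mass, its length is at most $1+o_{\P}(1)$ times that of the shortest linear bias-aware interval of an oracle who knows the whole covariance function and uses a bandwidth of order $o(1/\log^2T)$. A companion estimator attains the oracle's risk with leading constant one, without Gaussianity. No procedure can match an oracle whose bandwidth does not vanish, so the range of bandwidths is sharp up to the logarithmic factor. The main tool is a deterministic theorem: for every sequence, minimum-determinant completion of a missing block is, at most dates, essentially as accurate as the best long two-sided linear filter.
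\end{abstract}

\section{Introduction}

Many policies take effect for everyone on a known date. Regression discontinuity in time (RDiT) measures their impact by the jump in the mean of a time series at that date \cite{HR}. It borrows its estimators from the cross-sectional regression discontinuity design (RDD), where smoothing bias is either corrected \cite{CCT} or bounded \cite{AK,IW}. It cannot borrow the assumption of independent observations.

If the disturbances were Gaussian with a \emph{known} covariance function, the problem would be solved. The theory of Donoho \cite{Do} and Armstrong and Koles\'ar \cite{AK} gives the shortest valid fixed-length interval centered at a linear estimator. We call it the oracle interval. The oracle uses the covariance function for two purposes:
\begin{itemize}
\item[(i)] to calibrate the radius for given weights;
\item[(ii)] to choose the weights.
\end{itemize}

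Work on RDD under \emph{unknown} dependence keeps local polynomial weights and concentrates on (i). One line estimates the variance under a dependence model, such as mixing \cite{ZS} or clustering \cite{NOR}. Yuan \cite{Yu} exposes a dilemma for this line. Ignoring dependence causes undercoverage, while for simple Gaussian triangular arrays the long-run variance cannot be estimated consistently; see also \cite{Po}. Yuan's remedy adds external Gaussian noise that dominates the sampling error. It yields asymptotically exact coverage under summable covariances, with a radius that exceeds the minimax order by a diverging factor.

This leaves open how much ignorance of the dependence has to cost. We answer the question for stationary disturbances, with three goals.
\begin{itemize}
\item[\textbf{G1}] \textbf{(Validity)} Obtain coverage uniformly over stationary laws, without any condition of weak dependence.
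\item[\textbf{G2}] \textbf{(No efficiency cost)} Match the length of the oracle interval, including its constant, uniformly over spectral measures.
\item[\textbf{G3}] \textbf{(Limits)} Determine how large the oracle's bandwidth can be before it becomes impossible to match.
\end{itemize}

Section \ref{s2} defines the oracle and shows that exact standard errors alone do not achieve G2. Section \ref{s3} constructs the interval. Theorem \ref{th1} is the deterministic result behind it, Theorem \ref{th2} achieves G1 and G2, and Theorem \ref{th3} settles G3 up to a factor $\log^2T$. The theorems are proved in the appendices.

Throughout, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. The letter $C$ denotes constants that depend only on the fixed numbers $S$ and $K$ introduced below.

\section{The Oracle and the Limits of Studentization}
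\label{s2}

\subsection{Model setups and assumptions}

We observe $Y_t=f_t+\varepsilon_t$ for $t=-T,\dots,T$, and treatment starts at $t=1$. Fix an integer $S\ge1$ and a level $\alpha\in(0,1/2)$. Let $\Delta$ be the backward difference.

\begin{assumption}[Smoothness]\label{a1}
We have $f_t=g_t+p(t)\1[t>0]$, where $p$ is an arbitrary polynomial of degree less than $S$ and $\sum_{t=S-T}^T(\Delta^Sg_t)^2\le\beta^2$ for a known $\beta=\beta_T>0$. The class of such pairs $f=(g,p)$ is $\mathcal F$, and the target is $\theta=p(0)$.
\end{assumption}

This covers the usual rescaled model $f_t=f_-(t/T)\1[t\le0]+f_+(t/T)\1[t>0]$ under the Sobolev bound $\int_{-1}^0(f_-^{(S)})^2+\int_0^1(f_+^{(S)})^2\le M^2$. Take for $p$ the difference of the two Taylor polynomials at the cutoff. Then $\theta=f_+(0)-f_-(0)$, and Jensen's inequality gives $\beta=MT^{1/2-S}$.

\begin{assumption}[Dependence]\label{a2}
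The variables $\xi_t=\Delta^S\varepsilon_t$ form a segment of a strictly stationary process, whose law may change with $T$.
\end{assumption}

Assumption \ref{a2} holds for stationary disturbances and for integrated ones of order at most $S$. For a fixed $K\ge1$, we use three nested classes of such laws.
\begin{itemize}
\item $\mathcal P_0$: laws with $\E\log(e+\beta^{-2}\sum_{t=1}^T\xi_t^2)\le(K+2)\log T$.
\item $\mathcal P_2$: laws with $\E\xi_t=0$ and $\E\xi_t^2\le T^K\beta^2$.
\item $\mathcal P_G$: the Gaussian members of $\mathcal P_2$.
\end{itemize}
These conditions limit only the size of the disturbances, and our procedure does not use $K$. The spectral measure may have atoms, poles, gaps and a singular part. In the rescaled model, with $K$ large enough, $\mathcal P_G$ contains the arrays for which \cite[Section 2.2]{Yu} proves that the long-run variance cannot be learned.

\subsection{The oracle}

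Differencing gives
\begin{equation}\label{eqZ}
Z_t:=\Delta^SY_t=\xi_t+b_t+\gamma_t,\qquad |b|\le\beta,\qquad \theta=c^\top\gamma .
\end{equation}
Here $b=\Delta^Sg$. The sequence $\gamma_t=\Delta^S\{p(t)\1[t>0]\}$ vanishes outside $\{1,\dots,S\}$ and ranges over $\R^S$, and $c=(0,\dots,0,(-1)^{S-1})^\top$. We identify vectors in $\R^S$ with sequences supported on $\{1,\dots,S\}$.

Let $S\le k\le T$, so that $k/T$ is a bandwidth. A linear estimator based on $Y_{-k},\dots,Y_k$ has bounded bias over $\mathcal F$ exactly when it equals $\sum_jw_jZ_j$ with
\[
w\in\mathcal W_k:=\{w:\ w_j=0\text{ for }j\notin[S-k,k],\ (w_1,\dots,w_S)^\top=c\}.
\]
Its worst-case bias is $\beta|w|$ and its variance is $\sigma^2(w)=\E(\sum_jw_j\xi_j)^2$.

Let $\chi(\sigma,B)$ be the $(1-\alpha)$-quantile of $|\mathcal N(B,\sigma^2)|$. This function is continuous and nondecreasing in $\sigma,B\ge0$, and it is at least $\max\{B,z_{1-\alpha/2}\sigma\}$. Define
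\begin{equation}\label{eqoracle}
H_k=\min_{w\in\mathcal W_k}\chi(\sigma(w),\beta|w|),\qquad
R_k^2(\kappa)=\min_{w\in\mathcal W_k}\{\sigma^2(w)+\kappa\beta^2|w|^2\}.
\end{equation}
Thus $H_k$ is the radius of the oracle interval, and $R_k^2:=R_k^2(1)$ is the oracle's linear minimax risk. Both are optimized over all weights, and hence over all kernels and all bandwidths up to $k/T$.

\begin{example}[Overlapping observations]\label{ex1}\rm
Let $S=2$, $\beta=T^{-3/2}$ and $\varepsilon_t=u_t+u_{t-1}$, with $u_t$ independent standard normal. A local linear estimator using $h$ observations per side has variance of order $1/h$ and worst-case squared bias of order $(h/T)^3$. Even with exact standard errors, its best radius is of order $T^{-3/8}$.

The oracle can instead use $w_j=-\frac12\{1+(-1)^j\}\phi(j/k)$, where $\phi$ is smooth, equals one near zero and vanishes outside $[-1/2,1/2]$. Each coefficient of $u_t$ in $\sum_jw_j\xi_j$ is then $O(1/k)$. Hence $\sigma^2(w)+\beta^2|w|^2=O(1/k)$. For $k=\lfloor T/\log^3T\rfloor$ this gives $H_k=O(T^{-1/2}\log^{3/2}T)$.
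\end{example}

So a procedure that only solves (i) can lose a power of $T$. To achieve G2, the weights must be learned as well.

\section{Minimum-Determinant Inference}
\label{s3}

\subsection{Observations and motivations}

\paragraph{Observation 1: the jump is a missing value.} In \eqref{eqZ}, $\gamma$ is unrestricted and affects only $S$ dates. Estimating $\theta$ therefore amounts to interpolating a missing block of a stationary sequence. For a known spectrum this is Kolmogorov's problem \cite{Ko}.

\paragraph{Observation 2: the cutoff can be made a random date.} Position a window at random around the cutoff. By stationarity, the location of the cutoff inside the window is independent of the disturbances in the window. This is the device behind the serial test of Besag and Clifford \cite{BC}. It turns a statement about \emph{most dates of every sequence} into a probability statement about the cutoff.

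\paragraph{Observation 3: blocks are too few.} A filter of length $m$ has $m$ coefficients, but the sample has only about $T/m$ disjoint stretches of that length. A leave-one-block-out argument based on leverage thus needs $m^2\ll T$, whereas the usual RDD bandwidths have $m^2\gg T$. To reach $m$ of nearly the order $T$, we must exploit the fact that the lagged vectors are shifts of one another.

\subsection{Interpolation of an arbitrary sequence}

Fix integers $m\ge\max\{S,2\}$ and $n\ge4m$, and a ridge parameter $\lambda>0$. For $z\in\R^n$, let $X(z)$ be the matrix with rows $x_s^\top=(z_{s+1},\dots,z_{s+m})$, $0\le s\le n-m$. Let $J$ reverse the order of $m$ coordinates, and put
\begin{equation}\label{eqG}
A(z)=\frac1{\sqrt2}\begin{pmatrix}X(z)\\X(z)J\end{pmatrix},\qquad G(z)=A(z)^\top A(z)+\lambda I .
\end{equation}
Thus $G$ averages the lagged second moments of $z$ and of its time reversal.

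Write $m_1=m+S-1$. The set $\cO=\{1-m,\dots,S-1\}$ has $m_1$ elements, and $\cT_0=\{m-1,\dots,n-m_1\}$ is the set of interior dates. We use three operations.
\begin{itemize}
\item For a sequence $v$, the slice $v^{(i)}\in\R^m$ is $(v_{i+1},\dots,v_{i+m})^\top$.
\item For $x\in\R^m$, the sequence $\iota_ix$ has $x$ at positions $i+1,\dots,i+m$ and zeros elsewhere.
\item For $v\in\R^S$, the vector $v^{[t]}\in\R^n$ has $v$ at positions $t+1,\dots,t+S$ and zeros elsewhere.
\end{itemize}
Define a positive definite $S\times S$ matrix $\cI(z)$ by $v^\top\cI v'=\sum_{i\in\cO}v^{(i)\top}G^{-1}v'^{(i)}$. With $a=\cI^{-1}c$, set
\begin{equation}\label{eqw}
\nu(z)=c^\top\cI^{-1}c,\qquad w(z)=\sum_{i\in\cO}\iota_iG^{-1}a^{(i)},\qquad e_t(z)=\sum_jw_j(z)z_{t+j}\quad(t\in\cT_0).
\end{equation}
For $v\in\R^S$ we have $\sum_jw_j(z)v_j=v^\top\cI a=v^\top c$. So $w(z)$ satisfies the oracle's constraint $(w_1,\dots,w_S)^\top=c$, and $e_t(z)$ is its estimate of a jump at the placebo date $t$. Lemma \ref{L3} shows that $w(z)$ competes with every filter in $\mathcal W_k$ when $k\ll m$. However, $w(z)$ is computed from the complete sequence. The next theorem shows that its output can be reproduced when the block at date $t$ is missing.

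\begin{theorem}[Universal interpolation]\label{th1}
There is a constant $C=C(S)$ with the following property. Let $z\in\R^n$, $L=\log(e+m|z|^2/\lambda)$ and $0<\eta\le1/(CL)$. Then there is a set $\mathcal E$ of at most $Cm\log m/\eta$ dates, depending only on $(z,m,\lambda,\eta)$, for which the following holds.

Let $t\in\cT_0\setminus\mathcal E$ and $y=z+b+\gamma^{[t]}$, where $\gamma\in\R^S$ is arbitrary and $m|b|^2\le\eta\lambda$. Let $\hat\gamma$ be any global minimizer of $v\mapsto\det G(y-v^{[t]})$, and put $\hat z=y-\hat\gamma^{[t]}$. Then:
\begin{itemize}
\item[\rm(i)] {\rm(\textbf{Linearization})}
\[
\Big|c^\top(\hat\gamma-\gamma)-e_t(z)-\sum_jw_j(z)b_{t+j}\Big|\le C\eta\sqrt{\nu(z)} .
\]
\item[\rm(ii)] {\rm(\textbf{Stability})} $|\nu(\hat z)/\nu(z)-1|\le C\sqrt\eta$, and
\[
\sum_{s\in\cT_0}\{e_s(\hat z)-e_s(z)\}^2+\lambda|w(\hat z)-w(z)|^2\le C\eta m\,\nu(z).
\]
\end{itemize}
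\end{theorem}

The criterion is not convex, so the main task is to exclude distant minimizers. Lemma \ref{L2} does this with a number of exceptional dates that is nearly linear in $m$. That is what overcomes Observation 3.

\subsection{The confidence interval}

Choose integers $k=k_T\ge S$ and $N=N_T$ such that
\begin{equation}\label{eqtune}
N\to\infty,\qquad N^{37}\,\frac{k\log^2T}{T}\to0 .
\end{equation}
Such an $N$ exists whenever $k=o(T/\log^2T)$. The single choice $k=\lfloor T/\log^3T\rfloor$, $N=\lceil\log\log T\rceil$ covers every bandwidth that vanishes like a power of $T$. We take $T$ large enough that $N>1/\alpha$ and $8Nk\le T$.

\paragraph{Step 1. Random window.} Draw $U$ uniformly from $\cT=\{2Nk,\dots,T-2Nk\}$, independently of the data. Put $y_j=Z_{j-U}$ for $1\le j\le n=T$.

\paragraph{Step 2. Minimum determinant.} For each pair $(m,\kappa)$ with $m\in\{3k,4k,\dots,Nk\}$ and $\kappa\in\{1/N,2/N,\dots,N\}$, take $\lambda=T\kappa\beta^2$. Using any measurable choice of minimizer, compute
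\[
\hat\gamma\in\arg\min_{v\in\R^S}\det G(y-v^{[U]}),\qquad\hat\theta_{m,\kappa}=c^\top\hat\gamma,\qquad\hat z=y-\hat\gamma^{[U]} .
\]

\paragraph{Step 3. Placebo calibration.} For $z\in\R^T$, put $B(z)=\beta|w(z)|$ and $s^2(z)=m_1\nu(z)/T$. Let $F_{z,x}$ be the empirical distribution function of $|e_t(z)+x|$, $t\in\cT$. Define
\[
Q(z)=\sup_{|x|\le B(z)}N\int_{1-\alpha}^{1-\alpha+1/N}F_{z,x}^{-1}(u)\,du,\qquad r(z)=Q(z)+\frac{s(z)}N,\qquad\hat r_{m,\kappa}=r(\hat z).
\]
Thus $Q$ is a smoothed placebo quantile under the worst-case bias.

\paragraph{Step 4. Selection.} Draw independent uniform variables $V_{m,\kappa}$ on $[0,1]$. Select the pair that minimizes $\hat r_{m,\kappa}\exp(V_{m,\kappa}/N)$, and report its interval
\[
\CI=[\hat\theta\pm\hat r].
\]

For point estimation, use the pair $(m,\kappa)=(Nk,1)$ and subtract the mean placebo estimate:
\[
\tilde\theta=\hat\theta_{Nk,1}-\frac1{\#\cT}\sum_{t\in\cT}e_t(\hat z).
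\]

\begin{theorem}[Oracle inference under unknown dependence]\label{th2}
Under Assumptions \ref{a1}--\ref{a2} and \eqref{eqtune}, the following hold as $T\to\infty$.
\begin{itemize}
\item[\rm(i)] {\rm(\textbf{Uniform validity})} For all large $T$,
\[
\inf_{\mathcal F\times\mathcal P_0}\P(\theta\in\CI)\ge1-\alpha-C\Big(\frac{N^{37}k\log^2T}{T}\Big)^{1/4}.
\]
\item[\rm(ii)] {\rm(\textbf{Oracle length})} For every $\epsilon>0$,
\[
\sup_{\mathcal F\times\mathcal P_G}\P\big(\hat r>(1+\epsilon)H_k\big)\to0 .
\]
\item[\rm(iii)] {\rm(\textbf{Non-Gaussian disturbances})} For every fixed $\bar A>0$, uniformly over $\mathcal F\times\mathcal P_2$,
\[
\E\min\Big\{\frac{(\tilde\theta-\theta)^2}{R_k^2},\bar A\Big\}\le1+o(1),\qquad
\E\min\Big\{\frac{\hat r^2}{R_k^2},\bar A\Big\}\le1+\frac1\alpha+o(1).
\]
\end{itemize}
\end{theorem}

The benchmarks $H_k$ and $R_k$ are those of the true law, not of a least favorable one. The interval therefore adapts to the rate as well as to the constant. With $k=\lfloor T/\log^3T\rfloor$, it attains the nearly parametric rate in Example \ref{ex1}, and the same interval remains valid under long memory, unit roots or non-ergodic cycles.

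\begin{remark}[Why is the long-run variance not needed?]\rm
A component of the disturbances that is nearly constant over the sample can determine the long-run variance, and one realization does not reveal its variance. Such a component cancels from a jump. Any component that does resemble a jump at the cutoff is, by stationarity, equally likely to resemble one at each placebo date.
\end{remark}

\begin{remark}[Why randomize?]\rm
No noise is added to the estimator. The variable $U$ creates the symmetry of Observation 2. The variables $V_{m,\kappa}$ make the selection insensitive to small changes in the radii, as in perturbed-leader algorithms \cite{KV}. All probabilities include both randomizations.
\end{remark}

\begin{remark}[Kinks]\rm
The proofs of Theorems \ref{th1} and \ref{th2} allow any nonzero $c\in\R^S$. They therefore also cover jumps in derivatives of order less than $S$.
\end{remark}

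\subsection{A non-vanishing bandwidth cannot be matched}

\begin{theorem}[Necessity of a vanishing bandwidth]\label{th3}
Let $h\in(0,1]$ be fixed and $hT\le k\le T$. There is $\epsilon>0$ such that no sequence of possibly randomized intervals $[\hat\theta\pm\hat r]$ satisfies both
\[
\liminf_{T\to\infty}\inf_{\mathcal F\times\mathcal P_G}\P(|\hat\theta-\theta|\le\hat r)\ge1-\alpha
\quad\text{and}\quad
\sup_{\mathcal F\times\mathcal P_G}\P\big(\hat r>(1+\epsilon)H_k\big)\to0 .
\]
\end{theorem}

Thus $k=o(T/\log^2T)$ is sufficient for G2, and $k=o(T)$ is necessary. We do not know whether the logarithms can be removed.

\subsection{Comparison with other inference under dependence}

Relative to \cite{Yu}, Theorem \ref{th2} drops the summability of covariances and replaces a diverging factor by the constant one, against an oracle that also optimizes its weights. The assumptions are not nested. Yuan allows nonstationary disturbances and irregular designs, and works with a pointwise smoothness class whose constants are unknown. We need stationarity, equally spaced dates and, as is usual in bias-aware inference, a known smoothness bound. Zhao and Song \cite{ZS} allow local stationarity and covariates, but assume mixing.

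P\"otscher and Preinerstorfer \cite{PP} give conditions for finite-sample size control over all spectral densities in linear regression. They use one worst-case critical value, and do not match the oracle of each spectrum. Adaptive generalized least squares \cite{Ha,HiR} is efficient in parametric regression for a fixed, sufficiently regular spectral density. To our knowledge, Theorem \ref{th2} is the first result for a jump that gives validity and oracle length together, uniformly over spectral measures.

Several ingredients are borrowed. Placebo calibration is used in \cite{An,GJ,CWZ}, under ergodicity, a randomly located threshold, or mixing. The log-determinant of a Hankel matrix is a known heuristic for rank minimization \cite{FHB}. The filter \eqref{eqw} is built from the diagonal sums of $G^{-1}$, which are the Fourier coefficients of the reciprocal of Capon's spectral estimate \cite{Ca}. Competing with an unknown convolution filter is the theme of the adaptive denoising literature begun by Nemirovski, which treats signals in white noise; see \cite{OHJN}. The new tools are Theorem \ref{th1} and the counting inequalities that prove it.

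\section{Conclusions}

For RDiT with stationary disturbances and a Sobolev trend, not knowing the dependence has no first-order cost relative to a linear oracle with a vanishing bandwidth, up to the gap of $\log^2T$. This remains true for laws whose long-run variance is infinite or cannot be estimated.

The results are asymptotic. The exponent in \eqref{eqtune} has not been optimized and offers no practical guidance, and we have not run simulations. We also leave open a non-randomized version and the sharp constant for H\"older classes.

\begin{thebibliography}{99}\small
\bibitem{An} Andrews, D. W. K. (2003). End-of-sample instability tests. \emph{Econometrica} 71.
\bibitem{AK} Armstrong, T. B. and Koles\'ar, M. (2018). Optimal inference in a class of regression models. \emph{Econometrica} 86.
\bibitem{BC} Besag, J. and Clifford, P. (1989). Generalized Monte Carlo significance tests. \emph{Biometrika} 76.
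\bibitem{CCT} Calonico, S., Cattaneo, M. D. and Titiunik, R. (2014). Robust nonparametric confidence intervals for regression-discontinuity designs. \emph{Econometrica} 82.
\bibitem{Ca} Capon, J. (1969). High-resolution frequency-wavenumber spectrum analysis. \emph{Proc. IEEE} 57.
\bibitem{CWZ} Chernozhukov, V., W\"uthrich, K. and Zhu, Y. (2021). An exact and robust conformal inference method for counterfactual and synthetic controls. \emph{J. Amer. Statist. Assoc.} 116.
\bibitem{Do} Donoho, D. L. (1994). Statistical estimation and optimal recovery. \emph{Ann. Statist.} 22.
\bibitem{FHB} Fazel, M., Hindi, H. and Boyd, S. (2003). Log-det heuristic for matrix rank minimization with applications to Hankel and Euclidean distance matrices. \emph{Proc. American Control Conference}.
\bibitem{GJ} Ganong, P. and J\"ager, S. (2018). A permutation test for the regression kink design. \emph{J. Amer. Statist. Assoc.} 113.
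\bibitem{Ha} Hannan, E. J. (1963). Regression for time series. In \emph{Time Series Analysis} (M. Rosenblatt, ed.). Wiley.
\bibitem{HR} Hausman, C. and Rapson, D. S. (2018). Regression discontinuity in time: Considerations for empirical applications. \emph{Annu. Rev. Resour. Econ.} 10.
\bibitem{HiR} Hidalgo, J. and Robinson, P. M. (2002). Adapting to unknown disturbance autocorrelation in regression with long memory. \emph{Econometrica} 70.
\bibitem{IW} Imbens, G. and Wager, S. (2019). Optimized regression discontinuity designs. \emph{Rev. Econ. Stat.} 101.
\bibitem{KV} Kalai, A. and Vempala, S. (2005). Efficient algorithms for online decision problems. \emph{J. Comput. System Sci.} 71.
\bibitem{Ko} Kolmogorov, A. N. (1941). Stationary sequences in Hilbert space. \emph{Bull. Moscow State Univ. Math.} 2.
\bibitem{NOR} Noack, C., Olma, T. and Rothe, C. (2026). Inference in regression discontinuity designs with clustered data. arXiv:2603.18870.
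\bibitem{OHJN} Ostrovskii, D., Harchaoui, Z., Juditsky, A. and Nemirovski, A. (2018). Adaptive denoising of signals with shift-invariant structure. arXiv:1806.04028.
\bibitem{Po} P\"otscher, B. M. (2002). Lower risk bounds and properties of confidence sets for ill-posed estimation problems with applications to spectral density and persistence estimation, unit roots, and estimation of long memory parameters. \emph{Econometrica} 70.
\bibitem{PP} P\"otscher, B. M. and Preinerstorfer, D. (2018). Controlling the size of autocorrelation robust tests. \emph{J. Econometrics} 207.
\bibitem{vdV} van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\bibitem{Yu} Yuan, Z. (2026). Can we ignore data dependence in inference implementation? A positive answer for regression discontinuity designs. arXiv preprint, November 2026.
\bibitem{ZS} Zhao, H. and Song, X. (2026). Regression discontinuity in time. arXiv:2612.42106.
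\end{thebibliography}

\appendix
\numberwithin{equation}{section}

\section{Technical Lemmas}

Write $X=X(z)$, $A=A(z)$ and $G=G(z)$. Then $A^\top A$ commutes with $J$, and $X^\top X\preceq2A^\top A$. For $v\in\R^S$ and $t\in\cT_0$, put
\[
E_{t,v}=A(v^{[t]}),\qquad M_{t,v}=A^\top E_{t,v},\qquad D_v=\sum_{i\in\cO}v^{(i)}v^{(i)\top}.
\]
Row $t+i$ of $X(v^{[t]})$ is $v^{(i)\top}$ for $i\in\cO$, and its other rows vanish. The matrix $D_v$ is symmetric Toeplitz, so it commutes with $J$. Hence $E_{t,v}^\top E_{t,v}=D_v$, and $v^\top\cI v=\tr(G^{-1}D_v)$.

The matrix $K_t=X^\top X(v^{[t]})$ has entries $(K_t)_{jj'}=\sum_lv_lz_{t+l+j-j'}$. It is Toeplitz, so $JK_tJ=K_t^\top$. Therefore
\begin{equation}\label{eqsym}
M_{t,v}=\tfrac12(K_t+K_t^\top)\ \text{ is symmetric},\qquad G(z+v^{[t]})=G+D_v+2M_{t,v}.
\end{equation}

\begin{lemma}[Averaging over dates]\label{L1}
Let $\Lambda$ be positive definite and commute with $J$. Put $P=(A^\top A+\Lambda)^{-1}$ and $\tau=\tr(PD_v)$. Then
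\[
\sum_{t\in\cT_0}(\tr PM_{t,v})^2\le m_1\tau,\qquad\sum_{t\in\cT_0}\|P^{1/2}M_{t,v}P^{1/2}\|_F^2\le5m_1\tau .
\]
\end{lemma}

For the next lemma, put $G_v=G+D_v$, $d(v)=\tr(G_v^{-1}D_v)\in[0,m)$ and $\Xi_{t,v}=G_v^{-1/2}M_{t,v}G_v^{-1/2}$.

\begin{lemma}[Uniformity in the missing block]\label{L2}
Let $\eta>0$. All but at most $Cm\log m/\eta$ dates $t\in\cT_0$ satisfy
\begin{equation}\label{eqreg}
\|\Xi_{t,v}\|_F^2\le\eta\,d(v),\qquad|\tr\Xi_{t,v}|\le\sqrt\eta\,\{d(v)+\sqrt{d(v)}\}\qquad\text{for all }v\in\R^S .
\end{equation}
\end{lemma}

For a filter $w$ supported on $[2-m,m_1]$, define $\|w\|_z^2=\sum_{t\in\cT_0}(\sum_jw_jz_{t+j})^2+\lambda|w|^2$.

\begin{lemma}[Oracle inequality]\label{L3}
{\rm(a)} For any $p_i\in\R^m$, $\|\sum_{i\in\cO}\iota_ip_i\|_z^2\le2m_1\sum_ip_i^\top Gp_i$. Moreover, $\|w(z)\|_z^2\le m_1\nu(z)$.

{\rm(b)} Let $w^o\in\mathcal W_k$ and $m_0=m-2k>0$. Put $\cO_0=\{k-m,\dots,-k-1\}$ and $W=\sum_{i\in\cO_0}w^{o(i)\top}Gw^{o(i)}$. Then
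\[
\nu(z)\le\frac W{m_0^2},\qquad\Big\|w(z)-\frac{m_0}{m_1}w^o\Big\|_z^2\le2\Big\{\frac W{m_1}-(2m_0-m_1)\nu(z)\Big\}.
\]

{\rm(c)} If $z$ is distributed as $(\xi_1,\dots,\xi_T)$ under a law in $\mathcal P_2$ and $\lambda=T\kappa\beta^2$, then $\E W\le m_0T\{\sigma^2(w^o)+\kappa\beta^2|w^o|^2\}$. In particular, $\E s^2(z)\le(m_1/m_0)R_k^2(\kappa)$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{L1}}

\noindent\textbf{Step 1} (Traces) For a set $\mathcal S$ of row indices, put
\[
\rho_t^{\mathcal S}=\sum_{i\in\cO}\1[t+i\in\mathcal S]\,x_{t+i}^\top Pv^{(i)} .
\]
When $\mathcal S$ contains all rows, this equals $\rho_t:=\tr(PK_t)=\tr(PM_{t,v})$. By Cauchy--Schwarz, and because $PD_vP$ commutes with $J$,
\begin{equation}\label{eqrho}
\sum_{t\in\cT_0}(\rho_t^{\mathcal S})^2\le m_1\tr(X^\top XPD_vP)=m_1\tr(A^\top APD_vP)\le m_1\tau .
\end{equation}
This proves the first claim.

\noindent\textbf{Step 2} (Splitting the second sum) Let $H=XPX^\top$ and $\Phi_{ii'}=v^{(i)\top}Pv^{(i')}$ for $i,i'\in\cO$. Then $\|H\|\le2$, $\Phi\succeq0$ and $\tr\Phi=\tau$. By \eqref{eqsym},
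\[
\|P^{1/2}M_{t,v}P^{1/2}\|_F^2\le\|P^{1/2}K_tP^{1/2}\|_F^2=\sum_{i,i'}\Phi_{ii'}H_{t+i,t+i'} .
\]
Take $\mathcal S=\{s:s-i\in\cT_0\text{ for all }i\in\cO\}$, and split the last sum according to whether $t+i'\in\mathcal S$. The part with $t+i'\notin\mathcal S$ vanishes except for at most $2m_1$ dates near the ends of $\cT_0$. For each of these dates it is the trace of $\Phi$ times a matrix of norm at most $2$. These parts therefore total at most $4m_1\tau$.

\noindent\textbf{Step 3} (Shift structure) Summed over $t$, the remaining part equals
\[
\sum_{s\in\mathcal S}\sum_{j=1}^m(Px_s)_j\sum_{i,i'}\Phi_{ii'}z_{s+j+i-i'} .
\]
Insert $\Phi_{ii'}=\sum_{u,u'}v_{i+u}P_{uu'}v_{i'+u'}$ and substitute $l=i+u$, $l'=i'+u'$. The innermost sum becomes
\[
\sum_{l'}v_{l'}\sum_lv_l\sum_{u,u'}P_{uu'}z_{(s+j-l')+l+u'-u}=\sum_{l'}v_{l'}\rho_{s+j-l'} .
\]
Here $s+j-l'\in\cT_0$ by the definition of $\mathcal S$. Collecting the terms with $s+j-l'=t$ shows that the remaining part is $\sum_{t\in\cT_0}\rho_t\rho_t^{\mathcal S}$. By \eqref{eqrho}, this is at most $m_1\tau$. \hfill$\square$

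\medskip
\noindent\textbf{Proof of Lemma \ref{L2}}

\noindent\textbf{Step 1} (Small $v$) Suppose $d(v)\le1/2$. The eigenvalues $\mu$ of $G^{-1}D_v$ satisfy $\sum\mu/(1+\mu)=d(v)$, so each is at most one. Hence
\begin{equation}\label{eqsmall}
v^\top\cI v\le2d(v).
\end{equation}
Let $v_1,\dots,v_S$ be an $\cI$-orthonormal basis of $\R^S$, and put
\[
F_t=\sum_{j=1}^S\big\{\|G^{-1/2}M_{t,v_j}G^{-1/2}\|_F^2+(\tr G^{-1}M_{t,v_j})^2\big\}.
\]
Lemma \ref{L1} gives $\sum_tF_t\le6Sm_1$, so $F_t\le\eta/8$ outside $Cm/\eta$ dates. At such a date, both $\|G^{-1/2}M_{t,v}G^{-1/2}\|_F^2$ and $(\tr G^{-1}M_{t,v})^2$ are at most $F_t\,v^\top\cI v\le\eta d(v)/4$. Since $G_v\succeq G$ and $\|G^{1/2}(G^{-1}-G_v^{-1})G^{1/2}\|_F\le d(v)\le1/2$, both bounds in \eqref{eqreg} follow.

\noindent\textbf{Step 2} (One regularizer for each level) Fix $\bar d\in\{1,2,4,\dots\}$ with $\bar d<2m$, and a radius $\bar r<\infty$. The set $\mathcal V=\{v:d(v)\le\bar d,\ |v|\le\bar r\}$ is compact and has nonempty interior. As in Auerbach's lemma, choose $v_1,\dots,v_S\in\mathcal V$ to maximize $|\det(v_1,\dots,v_S)|$. By Cramer's rule, each $v\in\mathcal V$ is a combination of the $v_j$ with coefficients in $[-1,1]$. Hence
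\[
D_v\preceq D_*:=S\sum_jD_{v_j}\qquad(v\in\mathcal V).
\]
Put $G_*=G+D_*$ and $d_*=\tr(G_*^{-1}D_*)$. Since $G_*\succeq G_{v_j}$, we have $d_*\le S\sum_jd(v_j)\le S^2\bar d$.

\noindent\textbf{Step 3} (Bounds that do not involve $v$) Fix $v\in\mathcal V$. Abbreviate $M=M_{t,v}$, $E=E_{t,v}$ and $\Xi=\Xi_{t,v}$. Let $\Pi_t$ be the coordinate projection onto the rows $t+\cO$ in both halves of $A$, so that $\sum_t\Pi_t\preceq m_1I$. Because $M$ is symmetric and $G_v\succeq E^\top E$,
\[
MG_v^{-1}M=A^\top EG_v^{-1}E^\top A\preceq A^\top\Pi_tA .
\]
Put $\Psi=G_v^{-1}-G_*^{-1}$, so that $0\preceq\Psi\preceq G^{-1}-G_*^{-1}$. Then
\begin{align*}
\|\Xi\|_F^2&=\|G_*^{-1/2}MG_*^{-1/2}\|_F^2+\tr\{\Psi M(G_v^{-1}+G_*^{-1})M\}\\
&\le S\sum_j\|G_*^{-1/2}M_{t,v_j}G_*^{-1/2}\|_F^2+2\tr\{(G^{-1}-G_*^{-1})A^\top\Pi_tA\}=:F_t' .
\end{align*}
We have $\tr\{(G^{-1}-G_*^{-1})G\}=d_*$. With Lemma \ref{L1} for $\Lambda=\lambda I+D_*$, this gives $\sum_tF_t'\le7m_1d_*$.

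Next, $G_v^{1/2}\Psi G_v^{1/2}$ lies between $0$ and $I$. Its trace is $\tr\{G_*^{-1}(D_*-D_v)\}\le d_*$, so its Frobenius norm is at most $\sqrt{d_*}$. Therefore
\[
|\tr\Xi|\le|\tr G_*^{-1}M|+|\tr\Psi M|\le\sqrt{F_t''}+\sqrt{d_*F_t'},\qquad F_t'':=S\sum_j(\tr G_*^{-1}M_{t,v_j})^2 .
\]
Lemma \ref{L1} gives $\sum_tF_t''\le m_1d_*$.

\noindent\textbf{Step 4} (Counting) By Markov's inequality, outside $Cm/\eta$ dates we have $F_t'\le\eta\bar d/(16S^2)$ and $F_t''\le\eta\bar d/2$. At such dates, \eqref{eqreg} holds for all $v$ with $\bar d/2<d(v)\le\bar d$ and $|v|\le\bar r$. The set of dates at which it fails for some such $v$ increases with $\bar r$, and its size is bounded independently of $\bar r$. So we may let $\bar r\to\infty$. There are $O(\log m)$ levels $\bar d$, and together with Step 1 they cover every $v$. \hfill$\square$

\medskip
\noindent\textbf{Proof of Lemma \ref{L3}}

(a) By Cauchy--Schwarz,
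\[
\Big\|\sum_i\iota_ip_i\Big\|_z^2\le m_1\sum_ip_i^\top(X^\top X+\lambda I)p_i\le2m_1\sum_ip_i^\top Gp_i .
\]
For $p_i=G^{-1}a^{(i)}$, the matrix $\sum_ip_ip_i^\top=G^{-1}D_aG^{-1}$ commutes with $J$. The middle expression then equals $m_1\tr(G^{-1}D_a)=m_1\nu$.

(b) The set $\cO_0\subset\cO$ has $m_0$ elements. For $i\in\cO_0$, the positions $i+1,\dots,i+m$ contain $[S-k,k]$. Hence $\iota_iw^{o(i)}=w^o$ and $w^{o(i)\top}a^{(i)}=c^\top a=\nu$. Summing over $\cO_0$ and applying Cauchy--Schwarz gives $m_0\nu\le\sqrt{W\nu}$. For the second claim, apply (a) to $p_i=G^{-1}a^{(i)}-m_1^{-1}w^{o(i)}\1[i\in\cO_0]$, for which
\[
\sum_ip_i^\top Gp_i=\nu-\frac{2m_0}{m_1}\nu+\frac W{m_1^2}.
\]

(c) A filter and its reversal have the same variance under a stationary law. Hence $\E\,w^{o(i)\top}Gw^{o(i)}=(T-m+1)\sigma^2(w^o)+\lambda|w^o|^2$ for $i\in\cO_0$. The last claim follows from (b). \hfill$\square$

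\section{Proof of Theorem \ref{th1}}

Let $\mathcal E$ be the set of dates that violate \eqref{eqreg}, and fix $t\in\cT_0\setminus\mathcal E$. Since $\|AG^{-1/2}\|\le1$, every $u\in\R^n$ with $\rho(u):=\|A(u)G^{-1/2}\|_F\le1$ satisfies
\begin{equation}\label{eqpert}
G(z+u)=G^{1/2}(I+F)G^{1/2},\qquad\|F\|_F\le3\rho(u).
\end{equation}
Moreover, $\rho(b)^2\le m|b|^2/\lambda\le\eta$.

\noindent\textbf{Step 1} (Adding the trend) Let tildes denote quantities computed from $z+b$. Fix $v\in\R^S$, write $d=d(v)$, and drop the subscripts $t,v$. By \eqref{eqpert},
\[
\tilde G_v=G_v^{1/2}(I+F_1)G_v^{1/2},\qquad\|F_1\|_F\le3\sqrt\eta\le\tfrac12 .
\]
Also $G_v^{-1/2}\tilde MG_v^{-1/2}=\Xi+\Xi_1$, where $\Xi_1=G_v^{-1/2}A(b)^\top EG_v^{-1/2}$. Both $\|\Xi_1\|_F$ and $|\tr\Xi_1|$ are at most $\rho(b)\|EG_v^{-1/2}\|_F\le\sqrt{\eta d}$. Since $\tr\tilde\Xi=\tr\{(I+F_1)^{-1}(\Xi+\Xi_1)\}$, \eqref{eqreg} gives
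\begin{equation}\label{eqtilde}
\|\tilde\Xi\|_F\le4\sqrt{\eta d},\qquad|\tr\tilde\Xi|\le\sqrt\eta\,d+4\sqrt{\eta d}.
\end{equation}

\noindent\textbf{Step 2} (Excluding distant minimizers) Put $G'=G(z+b+v^{[t]})$. By \eqref{eqsym},
\[
\log\det G'-\log\det\tilde G=\log\det(\tilde G^{-1}\tilde G_v)+\log\det(I+2\tilde\Xi).
\]
As $\log x\ge1-1/x$, the first term is at least $\tr(\tilde G_v^{-1}D_v)\ge d/2$.

For the second term, $E=A(z+b+v^{[t]})-A(z+b)$ implies $D_v\preceq2G'+2\tilde G$. We also have $G'\succeq\lambda I$ and $\|\tilde G\|\le2(\lambda+m|z|^2)$. Hence
\[
\tilde G_v\preceq2G'+3\tilde G\preceq(8+6m|z|^2/\lambda)G'\preceq e^{3L}G' .
\]
So every eigenvalue $x$ of $2\tilde\Xi$ satisfies $1+x\ge e^{-3L}$. On this range $\log(1+x)\ge x-12Lx^2$, as one sees by treating $x\ge-1/2$ and $x<-1/2$ separately. With \eqref{eqtilde} and $\eta L\le1/C$, we obtain
\[
\log\det G'-\log\det\tilde G\ge\frac d2-2\sqrt\eta\,d-8\sqrt{\eta d}-768L\eta d\ge\frac d4-8\sqrt{\eta d}.
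\]

A minimizer exists, because $\det G'\ge\lambda^{m-1}\|G'\|\to\infty$ as $|v|\to\infty$. The vector $v=\gamma-\hat\gamma$ minimizes $\det G'$. Comparison with $v=0$ shows that $d(v)\le1024\eta\le1/2$. By \eqref{eqsmall}, $\rho(v^{[t]})^2=v^\top\cI v\le C\eta$. Thus
\[
\hat z=z+u,\qquad u=b+(\gamma-\hat\gamma)^{[t]},\qquad\rho(u)\le C\sqrt\eta .
\]
From now on $F$ is the matrix in \eqref{eqpert} for this $u$, so $\|(I+F)^{-1}-I\|_F\le C\sqrt\eta$.

\noindent\textbf{Step 3} (Linearization) Put $\Theta=G^{-1/2}A(\hat z)^\top E_{t,a}G^{-1/2}$. The first-order condition in the direction $a$ reads $\tr\{(I+F)^{-1}\Theta\}=0$. Applying \eqref{eqreg} to multiples of $a$ tending to zero gives $\|G^{-1/2}M_{t,a}G^{-1/2}\|_F^2\le\eta\nu$. Hence $\|\Theta\|_F\le\sqrt{\eta\nu}+\rho(u)\sqrt\nu$, and therefore $|\tr\Theta|\le C\eta\sqrt\nu$. On the other hand,
\[
\tr\Theta=\sum_jw_j(z)\hat z_{t+j}=e_t(z)+\sum_jw_j(z)b_{t+j}+c^\top(\gamma-\hat\gamma).
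\]
This proves (i).

\noindent\textbf{Step 4} (Stability) Let hats denote quantities computed from $\hat z$. By \eqref{eqpert},
\[
(1-C\sqrt\eta)\cI\preceq\hat\cI\preceq(1+C\sqrt\eta)\cI .
\]
This gives the bound on $\hat\nu/\nu$, and also $(\hat a-a)^\top\cI(\hat a-a)\le C\eta\nu$. For $p_i=G^{-1}a^{(i)}$ and $\hat p_i=\hat G^{-1}\hat a^{(i)}$,
\[
G^{1/2}(\hat p_i-p_i)=\{(I+F)^{-1}-I\}G^{-1/2}\hat a^{(i)}+G^{-1/2}(\hat a-a)^{(i)} .
\]
Hence $\sum_i|G^{1/2}(\hat p_i-p_i)|^2\le C\eta\nu$, and Lemma \ref{L3}(a) gives $\|\hat w-w\|_z^2\le C\eta m\nu$. Finally,
\[
\sum_{s\in\cT_0}\Big(\sum_j\hat w_ju_{s+j}\Big)^2\le m_1\sum_i|X(u)\hat p_i|^2\le2m_1\rho(u)^2\sum_i\hat p_i^\top G\hat p_i\le C\eta m\nu .
\]
Since $e_s(\hat z)-e_s(z)=\sum_j(\hat w_j-w_j)z_{s+j}+\sum_j\hat w_ju_{s+j}$, this proves (ii). \hfill$\square$

\section{Proof of Theorem \ref{th2}}

Put $z_j=\xi_{j-U}$ for $1\le j\le T$. Given $U$, the vector $z$ has the law of $(\xi_1,\dots,\xi_T)$. Hence $z$, $U$ and $V=(V_{m,\kappa})$ are independent. For each pair $(m,\kappa)$, the symbols $w,e_t,B,s,Q,r$ without hats are evaluated at $z$, so they do not involve $U$. Note that $\cT\subset\cT_0$, that $\#\cT/T\to1$, and that there are at most $N^3$ pairs. Lemma \ref{L3}(a) gives
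\begin{equation}\label{eqs}
\frac1T\sum_{t\in\cT}e_t^2+\kappa B^2\le s^2 .
\end{equation}

\subsection{Validity}

\noindent\textbf{Step 1} (A good event) Let $\delta=(Nk\log^2T/T)^{1/4}$, so that $N^9\delta\to0$ and $\sqrt{m/T}\le\delta^2/\log T$. For each pair take $\eta=\delta\sqrt{m/T}$. Since $\kappa\ge1/N$, we have $m\beta^2\le\eta\lambda$ for large $T$. So the trend in the window meets the condition of Theorem \ref{th1}, and $L\le\log(e+|z|^2/\beta^2)$.

By Markov's inequality, the last quantity is at most $\delta^{-1}\log T$ with probability at least $1-C\delta$. In that case $\eta L\le\delta^2$ for every pair. Given such a $z$, the probability that $U$ lies in the exceptional set of a given pair is at most $Cm\log m/(\eta T)\le C\delta$.

Thus there is an event $\Omega_T$ of probability at least $1-CN^3\delta$ on which Theorem \ref{th1} applies at $t=U$ for all pairs. Put $x=\sum_jw_jb_j$, with $b$ as in \eqref{eqZ}. This number does not involve $U$, and $|x|\le B$. On $\Omega_T$,
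\begin{equation}\label{eqlin}
|\hat\theta_{m,\kappa}-\theta-e_U-x|\le C\delta s,\qquad
\frac1T\sum_{t\in\cT}(\hat e_t-e_t)^2+\kappa(\hat B-B)^2+(\hat s-s)^2\le C\delta^2s^2 .
\end{equation}

\noindent\textbf{Step 2} (The radii) Sorting does not increase Euclidean distance. With Cauchy--Schwarz applied to the integral defining $Q$, this gives
\[
|\hat Q-Q|\le\Big\{\frac N{\#\cT}\sum_{t\in\cT}(\hat e_t-e_t)^2\Big\}^{1/2}+|\hat B-B| .
\]
Since $\kappa\ge1/N$ and $r\ge s/N$, on $\Omega_T$ we obtain
\begin{equation}\label{eqr}
|\hat r_{m,\kappa}-r|\le C\sqrt N\delta s,\qquad|\log\hat r_{m,\kappa}-\log r|\le CN^{3/2}\delta .
\end{equation}
For large $T$, the margin $s/N$ exceeds the sum of the errors in \eqref{eqlin} and \eqref{eqr}. So on $\Omega_T$, the inequality $|e_U+x|\le Q$ implies $|\hat\theta_{m,\kappa}-\theta|\le\hat r_{m,\kappa}$.

\noindent\textbf{Step 3} (Selection) Call the pair that minimizes $\log r+V_{m,\kappa}/N$ ideal. It is a function of $(z,V)$. Since $U$ is uniform given $(z,V)$ and $Q\ge F_{z,x}^{-1}(1-\alpha)$, the ideal pair satisfies $|e_U+x|\le Q$ with probability at least $1-\alpha$.

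By \eqref{eqr}, the selected pair can differ from the ideal one on $\Omega_T$ only if two of the values $\log r+V_{m,\kappa}/N$ lie within $CN^{3/2}\delta$ of each other. Given $z$, this has probability at most $CN^6N^{5/2}\delta$. The coverage is therefore at least $1-\alpha-CN^9\delta$, which is (i).

\subsection{Oracle length}

Fix $\epsilon\in(0,1)$ and an arbitrary sequence in $\mathcal F\times\mathcal P_G$. Rescale $Y$ and $\beta$ together so that $H_k=1$. On $\Omega_T$, every pair satisfies
\begin{equation}\label{eqsel}
\hat r\le e^{1/N}\hat r_{m,\kappa}\le(1+o(1))\,r .
\end{equation}
It therefore suffices to exhibit one nonrandom pair whose $r$ is small. Let $\sigma_0$ and $B_0$ be the standard deviation and worst-case bias of a filter attaining $H_k$. Then $B_0\le1$ and $\sigma_0\le2$.

\noindent\textbf{Step 1} (A scale at which the oracle stops improving) Choose integers $q\to\infty$ with $q^{2q}\le N$, and put $\mathcal K=[\epsilon,4/\epsilon]$. The functions $R^2_{q^{2j}k}(\cdot)$, $0\le j\le q$, are nonincreasing in $j$ and bounded by $4+\kappa$. They are uniformly Lipschitz on $\mathcal K$, because $R^2(\kappa)$ is nondecreasing and $R^2(\kappa)/\kappa$ is nonincreasing.

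For some $j<q$, the difference between the functions with indices $j$ and $j+1$ has integral $O(1/q)$ over $\mathcal K$. Being nonnegative and Lipschitz, it tends to zero uniformly. With $k'=q^{2j}k$, $m=qk'$ and $\ell=q^2k'$, we have
\[
k'=o(m),\qquad m=o(\ell),\qquad\ell=o(T),\qquad\sup_{\mathcal K}(R_{k'}^2-R_\ell^2)\to0 .
\]
For large $T$, this $m$ is among those used by the procedure.

Let $\sigma_\kappa$ and $B_\kappa$ belong to the unique minimizer in $R_{k'}^2(\kappa)$. They are continuous in $\kappa$, and $\sigma_\kappa^2+\kappa B_\kappa^2\le\sigma_0^2+\kappa B_0^2$. Hence the closed sets $\{\sigma_\kappa^2\le\sigma_0^2+\epsilon\}$ and $\{B_\kappa^2\le B_0^2+\epsilon\}$ cover $\mathcal K$. The first contains $\epsilon$ and the second contains $4/\epsilon$, so they share a point $\kappa^*$.

Let $w^o\in\mathcal W_{k'}$ be the minimizer at $\kappa^*$, and let $\kappa\in\mathcal K$ be a grid value within $1/N$ of $\kappa^*$. Then
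\begin{equation}\label{eqplateau}
V_o:=\sigma^2(w^o)+\kappa\beta^2|w^o|^2\le R_\ell^2(\kappa)+o(1),\qquad V_o=O(1).
\end{equation}
We use the pair $(m,\kappa)$. Passing to a subsequence, assume that $\sigma(w^o)\to\sigma_*$, $\beta|w^o|\to B_*$, and that $(\sigma_0,B_0)$ converges.

\noindent\textbf{Step 2} (The learned filter does not overfit) We show that
\begin{equation}\label{eqover}
\E s^2\ge(1-o(1))R_\ell^2(\kappa).
\end{equation}
Let $\Sigma$ be the covariance matrix of $(\xi_j)_{S-\ell\le j\le\ell}$ plus $\kappa\beta^2I$. Let $\mathcal J$ be the block of $\Sigma^{-1}$ indexed by $1,\dots,S$. The Gauss--Markov formula gives $R_\ell^2(\kappa)=c^\top\mathcal J^{-1}c$.

Split the rows of $X(z)$ into $n_1$ groups of $\ell-m+1$ consecutive rows, discarding a remainder. Then $n_1\ell/T\to1$. Group $i$ is $X(z_{(i)})$ for a stretch $z_{(i)}$ of length $\ell$. Put
\[
G_i=A(z_{(i)})^\top A(z_{(i)})+(\ell-m+1)\kappa\beta^2I .
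\]
Then $G\succeq\sum_iG_i$. Matrix inversion is operator convex, so stationarity gives $\E G^{-1}\preceq n_1^{-1}\E G_1^{-1}$.

Add independent $\mathcal N(0,\kappa\beta^2)$ variables to $z_{(1)}$, and call the result $\zeta\in\R^\ell$. Its covariance $\Sigma_1$ is nonsingular, and $\E[A(\zeta)^\top A(\zeta)\mid z]=G_1$. For $\lambda'>0$, put $P=\{A(\zeta)^\top A(\zeta)+\lambda'I\}^{-1}$. Jensen's inequality gives $\E(G_1+\lambda'I)^{-1}\preceq\E P$.

Fix $v\in\R^S$. Let $\tau=\tr(PD_v)$ and $\rho_t=\tr(PM_{t,v})$, computed from $\zeta$, where $t$ runs over the interior dates for $n=\ell$. There are at least $\ell-2m_1$ such dates. By \eqref{eqsym}, the derivative of $\rho_t$ in the direction $v^{[t]}$ is $\tau-2\|P^{1/2}M_{t,v}P^{1/2}\|_F^2$. Both $\rho_t$ and this derivative are bounded functions of $\zeta$. Lemma \ref{L1} and Stein's Gaussian integration by parts therefore give
\[
(\ell-12m_1)\E\tau\le\sum_t\E\big[\rho_t\,v^{[t]\top}\Sigma_1^{-1}\zeta\big]\le(m_1\E\tau)^{1/2}\Big(\sum_tv^{[t]\top}\Sigma_1^{-1}v^{[t]}\Big)^{1/2}.
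\]
After a shift by $t$, $\Sigma_1$ is a principal submatrix of $\Sigma$. Hence $v^{[t]\top}\Sigma_1^{-1}v^{[t]}\le v^\top\mathcal Jv$, and
\[
\E\tau\le\frac{m_1\ell}{(\ell-12m_1)^2}\,v^\top\mathcal Jv .
\]
Letting $\lambda'\downarrow0$ yields $\E\cI\preceq(1+o(1))(m_1/T)\mathcal J$. Since $\E\nu\ge c^\top(\E\cI)^{-1}c$, \eqref{eqover} follows.

\noindent\textbf{Step 3} (The learned filter is close to $w^o$) Apply Lemma \ref{L3}(b,c) with $k'$ in place of $k$. Then $m_0/m_1\to1$. By \eqref{eqplateau} and \eqref{eqover},
\[
\frac1T\E\Big\|w-\frac{m_0}{m_1}w^o\Big\|_z^2\le2\Big\{\frac{m_0}{m_1}V_o-\Big(\frac{2m_0}{m_1}-1\Big)\E s^2\Big\}\le o(1).
\]
Also $T^{-1}\E\|w^o\|_z^2\le V_o$. Put $e_t^o=\sum_jw_j^oz_{t+j}$. Since $\kappa\ge\epsilon$, we conclude that
\begin{equation}\label{eqclose}
\frac1T\sum_{t\in\cT}(e_t-e_t^o)^2\xrightarrow{\P}0,\qquad B\xrightarrow{\P}B_* .
\end{equation}

\noindent\textbf{Step 4} (The placebo distribution is normal) Let $2k'\le j\le\ell-k'$ and $c_j=\mathrm{Cov}(e_t^o,e_{t+j}^o)$. The shifted filter $w^o_{\cdot-j}$ is supported in $(k',\ell]$. So $w^o+xw^o_{\cdot-j}\in\mathcal W_\ell$ for every real $x$, and
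\[
R_\ell^2(\kappa)\le V_o+2xc_j+x^2V_o .
\]
Minimizing over $x$ and using \eqref{eqplateau} gives $c_j^2\le V_o\{V_o-R_\ell^2(\kappa)\}=o(1)$, uniformly in these $j$.

For a bounded $1$-Lipschitz function $\phi$, the Gaussian covariance inequality gives $|\mathrm{Cov}(\phi(e_t^o),\phi(e_{t+j}^o))|\le|c_j|$. Hence the average of $\phi(e_t^o)$ over $\lfloor\ell/2\rfloor$ consecutive dates has variance $O(k'/\ell)+o(1)=o(1)$. The set $\cT$ is a union of such blocks and a negligible remainder. So the average over $\cT$ converges in $L^2$ to $\int\phi\,d\mathcal N(0,\sigma_*^2)$. By \eqref{eqclose}, the empirical law of $(e_t)_{t\in\cT}$ converges weakly, in probability, to $\mathcal N(0,\sigma_*^2)$.

\noindent\textbf{Step 5} (The radius) Put $\chi_*=\chi(\sigma_*,B_*)$ and fix $\epsilon'>0$. For $|x|\le B_*+\epsilon'$,
\[
\P(|\mathcal N(x,\sigma_*^2)|\le\chi_*+2\epsilon')\ge\P(|\mathcal N(B_*,\sigma_*^2)|\le\chi_*+\epsilon')>1-\alpha ,
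\]
also when $\sigma_*=0$. By Step 4 and \eqref{eqclose}, with probability tending to one, $F_{z,x}(\chi_*+3\epsilon')\ge1-\alpha+1/N$ for all $|x|\le B$. Thus $Q\le\chi_*+o_\P(1)$.

Lemma \ref{L3}(c) gives $s=O_\P(1)$, so $s/N\to0$ in probability. By \eqref{eqsel} and the choice of $\kappa^*$,
\[
\hat r\le\chi\Big(\sqrt{\sigma_0^2+\epsilon},\sqrt{B_0^2+\epsilon}\Big)+o_\P(1).
\]
Every subsequence has a further subsequence along which this holds, so it holds along the whole sequence. Finally, $\chi(\sigma_0,B_0)=1$, $\chi$ is uniformly continuous on bounded sets, and $\epsilon$ is arbitrary. This proves (ii).

\subsection{Non-Gaussian disturbances}

Use the pair $(Nk,1)$. Lemma \ref{L3}(c) gives $\E s^2\le\frac{N+1}{N-2}R_k^2$. Let $\bar e$ and $\overline{e^2}$ be the averages of $e_t$ and $e_t^2$ over $\cT$. By \eqref{eqs}, $\overline{e^2}+B^2\le(1+o(1))s^2$.

On $\Omega_T$, \eqref{eqlin} gives $|\tilde\theta-\theta-(e_U-\bar e+x)|\le C\delta s$. Since $U$ is uniform given $z$,
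\[
\E[(e_U-\bar e+x)^2\mid z]\le\overline{e^2}+B^2 .
\]
For the radius, Markov's inequality and Cauchy--Schwarz give
\[
Q\le B+\Big(\frac{\overline{e^2}}{\alpha-1/N}\Big)^{1/2}\le(1+o(1))\Big(1+\frac1\alpha\Big)^{1/2}s ,
\]
and \eqref{eqsel} transfers this bound to $\hat r$ on $\Omega_T$. The complement of $\Omega_T$ contributes at most $C\bar AN^3\delta=o(1)$ to each truncated expectation. This proves (iii). \hfill$\square$

\section{Proof of Theorem \ref{th3}}

By rescaling, assume $\beta^2=2/T$. Take $g=0$ and $\gamma=\theta c$. Set the first $S$ disturbances to zero, so that $Y$ is a function of $Z$.

\noindent\textbf{Step 1} (A random spectrum) Let $n=2T+1$ and $\varrho\in(0,1/3]$, and let $\varsigma_1,\dots,\varsigma_T$ be independent random signs. Given the signs, let $\xi$ be the centered $n$-periodic Gaussian process whose covariance over one period is $I+\varrho\Gamma$, where
\[
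\Gamma_{st}=\frac2n\sum_{j=1}^T\varsigma_j\cos\frac{2\pi j(s-t)}n .
\]
The eigenvalues of $\Gamma$ are $0$ and the $\varsigma_j$, each of the latter taken twice. Every such law belongs to $\mathcal P_G$.

\noindent\textbf{Step 2} (The oracle gains order $\varrho^2$) Put $u_t=\Gamma_{St}\1[S<t\le hT]$. Each off-diagonal entry of $\Gamma$ has second moment $(2T-1)/n^2$, so $\E|u|^2\to h/2$. Moreover, $|u|^2$ is a nonnegative quadratic form in the signs, with operator norm at most $2/n$ and bounded trace. Its variance therefore tends to zero. Also $\Gamma_{SS}\to0$ in probability.

The filter $w=c-(-1)^{S-1}\varrho u$ lies in $\mathcal W_k$ and satisfies
\[
\sigma^2(w)=1+\varrho\Gamma_{SS}-\varrho^2|u|^2+\varrho^3u^\top\Gamma u\le1+\varrho\Gamma_{SS}-\tfrac23\varrho^2|u|^2 .
\]
Since $\beta|w|\to0$, with probability tending to one over the signs,
\[
H_k\le z_{1-\alpha/2}(1-h\varrho^2/4)^{1/2}.
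\]
Suppose an interval has both properties in the theorem. Averaging over the signs gives, uniformly in $\theta$,
\begin{equation}\label{eqcontra}
\P(|\hat\theta-\theta|>r_0)\le\alpha+o(1),\qquad r_0:=(1+\epsilon)z_{1-\alpha/2}(1-h\varrho^2/4)^{1/2}.
\end{equation}

\noindent\textbf{Step 3} (Without the signs, the gain is order $\varrho^4$) Reveal $Z_t=\xi_t+\gamma_t$ for all $|t|\le T$. Pass to the real orthonormal Fourier basis centered at $t=S$. Under the mixture over signs, we obtain $T$ independent pairs with law
\[
\tfrac12\mathcal N(0,(1+\varrho)I_2)+\tfrac12\mathcal N(0,(1-\varrho)I_2),
\]
each shifted by $((-1)^{S-1}\theta\sqrt{2/n},0)$. For bounded $\theta$, the remaining coordinate is within $o(1)$ of $\mathcal N(0,1)$ in total variation. It can thus be treated as external randomization.

This location model has a smooth positive density. Its score is $x_1\psi(x)$, where
\[
\psi(x)=\frac{1-\varrho\,\E[\varsigma\mid x]}{1-\varrho^2},\qquad|\E[\varsigma\mid x]|\le C\varrho(1+|x|^2).
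\]
Since $\E x_1^2=\E x_1^2\psi(x)=1$, its Fisher information is
\[
i_\varrho=1+\E x_1^2\{\psi(x)-1\}^2\le1+C\varrho^4 .
\]

We apply the local asymptotic minimax theorem \cite[Theorem 8.11]{vdV}. It states that in an i.i.d.\ model that is differentiable in quadratic mean, with information $i_\varrho$, the limiting maximal risk of any estimator of the local parameter under a bowl-shaped loss is at least the expected loss of $\mathcal N(0,1/i_\varrho)$. Randomization is covered by attaching an independent uniform variable to each observation. Up to sign, the local parameter here is $\theta\sqrt{2T/n}$, and $2T/n\le1$. With the loss $\1[|x|>r_0]$, \eqref{eqcontra} therefore forces $r_0\ge z_{1-\alpha/2}\,i_\varrho^{-1/2}$. Hence
\[
(1+\epsilon)^2(1-h\varrho^2/4)(1+C\varrho^4)\ge1 .
\]
This fails if we first choose $\varrho$ small and then $\epsilon$ small. \hfill$\square$

\end{document}
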